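# Prime Implicates for Nested Modal Clauses: Existence and Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

The clauses of modal resolution are nested: whatever follows a box must again be a clause. Bienvenu (2009) showed that with such clauses (her definitions **D3a**, **D3b** and **D5**) a formula of the modal logic $\mathcal K$ can have infinitely many prime implicates, and she developed her theory for a flat definition, **D4**, instead. This paper asks whether prime implicates over nested clauses nevertheless account for all implicates, and whether they can be recognized. We answer both questions for $\mathcal K$ under local consequence, with an infinite supply of propositional variables. We first prove that every implicate is entailed by a prime implicate. That prime implicate may have to contain variables which occur neither in the formula nor in the implicate. We deduce that a formula has finitely many prime implicates exactly when they coincide with its **D4** prime implicates. We then prove that prime implicate recognition is decidable and coNEXPTIME-complete, already at modal depth two. For **D4**, the same problem is PSPACE-complete.

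## 1. Introduction

The prime implicates of a formula are its strongest clausal consequences, and its prime implicants are the weakest terms that entail it. Their uses in abduction and knowledge compilation rest on two facts. Every implicate follows from a prime one, so nothing is lost by discarding the others. And primality can be tested, so one can tell when a consequence or an explanation admits no further improvement.

In modal logic, these notions depend on what is counted as a clause. Bienvenu (2009) compared six definitions for $\mathcal K$. Four of them can express every formula as a conjunction of clauses. One, **D4**, is flat: it allows any formula in negation normal form behind a modal operator. For **D4** she established the main properties of the propositional case and proved recognition PSPACE-complete.

The other three, **D3a**, **D3b** and **D5**, are nested. Up to equivalence, their clauses are those of the resolution calculus of Enjalbert and Fariñas del Cerro (1989). Bienvenu set these definitions aside after showing that they give $\Box(a\wedge b)$ infinitely many prime implicates.

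Neither of the two facts above requires finiteness, however. We therefore ask: *for nested clauses, is every implicate entailed by a prime implicate, and can prime implicates be recognized?*

There are reasons to doubt both. In first-order logic, an implicate need not follow from any prime implicate (Marquis, 1991). Moreover, the theory of **D4** rests on the fact that only the variables of the input matter, and we will show that this fails for nested clauses. A clause can be a strongest implicate over the input variables and still be strengthened with the help of a new variable.

Both answers turn out to be positive:

1. Every implicate is entailed by a prime implicate (Theorem 8), even though new variables may be unavoidable (Theorem 5).
2. A formula has finitely many prime implicates if and only if they are its **D4** prime implicates (Theorem 10).
3. Recognition is coNEXPTIME-complete, and the lower bound holds at modal depth two (Corollary 13).

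Thus shrinking the set of clauses from **D4** to **D5** raises the complexity of recognition from PSPACE to coNEXPTIME.

The closest work is that of Bienvenu (2009), whose definitions and basic entailment criterion we use throughout. Raut (2015) studies prime implicates relative to a theory using **D4**, and Raut (2018) proposes a resolution procedure for computing prime implicates over the nested clauses. To our knowledge, neither the covering property nor the decidability of recognition has been established for these clauses. Two related phenomena are known from the study of data examples. Helper symbols can make examples separable (Jung, Lutz, Pulcini, & Wolter, 2020), and most general fitting queries need not exist (ten Cate, Dalmau, Funk, & Lutz, 2023).

After the preliminaries, Section 3 reduces the three nested definitions to one. Section 4 treats the existence and number of prime implicates, and Section 5 treats their recognition. We close with some open problems. The body of the paper explains the arguments, and the appendix gives them in full.

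## 2. Preliminary Definitions and Notation

Formulae are formed from $\top$, $\bot$ and a countably infinite set of variables using $\neg,\wedge,\vee,\Box,\Diamond$. They are interpreted in arbitrary Kripke models. We write $var(\varphi)$, $\delta(\varphi)$ and $|\varphi|$ for the variables, modal depth and length of $\varphi$. Empty conjunctions and disjunctions are $\top$ and $\bot$.

The symbol $\models$ denotes local consequence, and $\equiv$ denotes equivalence. Consequence is preserved by substitution and is decidable in polynomial space (Ladner, 1977).

Fix a definition of clauses and terms. An *implicate* of $\varphi$ is a clause entailed by $\varphi$. It is *prime* if no implicate is strictly stronger. An *implicant* of $\varphi$ is a term entailing $\varphi$. It is *prime* if no implicant is strictly weaker.

We consider the following properties from Bienvenu (2009). Each includes the dual statement about implicants.

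- **Finiteness.** Each formula has finitely many prime implicates up to equivalence.
- **Covering.** Each implicate of $\varphi$ follows from a prime implicate of $\varphi$.
- **Equivalence.** A formula holds exactly where all its prime implicates hold.
- **Distribution.** Each prime implicate of $\varphi_1\vee\dots\vee\varphi_n$ is equivalent to some $\lambda_1\vee\dots\vee\lambda_n$ with $\lambda_i$ a prime implicate of $\varphi_i$.

A *block* is a formula
$$S=\gamma\wedge\Box P\wedge\Diamond A_1\wedge\dots\wedge\Diamond A_k\qquad(k\ge0),$$
where $\gamma$ is a consistent set of propositional literals, read conjunctively, and each $A_j$ is satisfiable and entails $P$. A conjunct $\Box\top$ may be omitted, so the blocks of depth 0 are the consistent sets of literals.

**Lemma 1.**

1. *For propositional $\gamma$, the formula $\gamma\wedge\Box\psi\wedge\bigwedge_j\Diamond\chi_j$ is unsatisfiable iff $\gamma$ or some $\psi\wedge\chi_j$ is unsatisfiable.*
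2. *A block $S$ as above is satisfiable. It entails a propositional literal $l$ iff $l\in\gamma$. It entails $\Box F$ iff $P\models F$. It entails $\Diamond F$ iff $A_j\models F$ for some $j$.*
3. *A formula of depth at most $d$ is equivalent to a disjunction of blocks of depth at most $d$.*

## 3. Nested Clauses and Terms in $\mathcal K$

We recall the four expressive definitions. In **D4**, a literal is $a$, $\neg a$, $\Box F$ or $\Diamond F$, with $F$ any formula in negation normal form. Clauses and terms are disjunctions and conjunctions of literals. This definition has all four properties above, and its prime implicates and implicants are computable (Bienvenu, 2009, Theorems 9 and 16).

Definition **D5** is
$$L::=a\mid\neg a\mid\Box C\mid\Diamond T,\qquad C::=L\mid C\vee C,\qquad T::=L\mid T\wedge T.$$
Definitions **D3a** and **D3b** share the clauses
$$C::=a\mid\neg a\mid C\vee C\mid\Box C\mid\Diamond(C\wedge\dots\wedge C).$$
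The terms of **D3a** are given by the dual grammar. The terms of **D3b** are the conjunctions of clauses that are not themselves disjunctions.

To treat these three together, we define *nested clauses* and *nested terms* as follows, where $F$ is an arbitrary formula:
$$
\begin{aligned}
C&::=\top\mid\bot\mid a\mid\neg a\mid C\vee C\mid\Box C\mid\Diamond F,\\
T&::=\top\mid\bot\mid a\mid\neg a\mid T\wedge T\mid\Diamond T\mid\Box F.
\end{aligned}
$$

**Lemma 2.** *For each of **D3a**, **D3b** and **D5**, every clause is a nested clause, and every nested clause is equivalent to a clause. The same holds for terms in the case of **D3a** and **D5**. Up to equivalence, the terms of **D3b** are those of **D4**.*

From now on, "clause", "term" and "prime" refer to the nested notions unless a definition is named. Negation, followed by conversion to negation normal form, exchanges clauses and terms. It does so within **D5** as well. It therefore exchanges the prime implicates of $\varphi$ and the prime implicants of $\neg\varphi$, and we will argue on the side of implicants.

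After merging its boxes, a satisfiable term has the form $\gamma\wedge\Box\psi\wedge\bigwedge_j\Diamond V_j$, where the $V_j$ are terms.

A *hull* of a formula $\alpha$ is a term entailed by $\alpha$ that entails every term entailed by $\alpha$. It is unique up to equivalence, and we denote it by $h(\alpha)$. The next lemma adapts the product construction used for least common subsumers and approximations in $\mathcal{ALE}$ (Baader, Küsters, & Molitor, 1999; Brandt, Küsters, & Turhan, 2002).

**Lemma 3.** *Every formula $\alpha$ has a computable hull of depth at most $\delta(\alpha)$. If $\alpha$ is equivalent to the disjunction of $n\ge1$ blocks $\gamma_i\wedge\Box P_i\wedge\bigwedge_{A\in\mathcal A_i}\Diamond A$, then*
$$h(\alpha)\equiv\Big(\bigcap_i\gamma_i\Big)\wedge\Box\bigvee_iP_i\ \wedge\bigwedge_{A_1\in\mathcal A_1,\dots,A_n\in\mathcal A_n}\Diamond h(A_1\vee\dots\vee A_n).\tag{1}$$

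For example, $h(\Diamond(a\vee b))\equiv\Diamond\top$, and the hull of $(\Box a\wedge\Diamond c)\vee(\Box b\wedge\Diamond c)$ is $\Box(a\vee b)\wedge\Diamond c$.

## 4. Existence of Prime Implicates/Implicants

For **D4**, one proves **Covering** by bounding both the variables and the depth of the relevant terms, which leaves finitely many candidates. We first examine how much of this survives.

### 4.1 Variables and Depth

The following construction turns a separation problem into a question of primality. Fix three variables $q,r,s$. Call a formula *neutral* if these variables occur in it only in the scope of modal operators.

Let $\alpha,G,N_1,N_2$ be neutral, with $\alpha$ satisfiable. A *separator* for these formulae is a term $U$ such that:

- $\alpha\models U$;
- $U\wedge G$ is satisfiable;
- $U\wedge N_1$ and $U\wedge N_2$ are unsatisfiable.

Put
$$
\begin{aligned}
\psi={}&(q\to\alpha)\wedge(\neg q\wedge r\to G)\\
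&\wedge(\neg q\wedge\neg r\wedge s\to N_1)\wedge(\neg q\wedge\neg r\wedge\neg s\to N_2),\\[2pt]
T={}&\Box\psi\wedge\Diamond q,\qquad\varphi=\Box\psi\wedge\Diamond(q\vee r).
\end{aligned}\tag{2}
$$
Clearly $T$ is an implicant of $\varphi$.

**Lemma 4.** *If $U$ is a separator, then $\Box\psi\wedge\Diamond U$ is an implicant of $\varphi$ strictly weaker than $T$. Conversely, every implicant of $\varphi$ strictly weaker than $T$ has a separator as a subformula.*

There are instances whose separators all need a new variable. This gives the following result.

**Theorem 5.** *There are a formula $\varphi$ and an implicant $T$ with $var(T)=var(\varphi)$ such that $T$ is not prime, but no implicant over $var(\varphi)$, of any depth, is strictly weaker than $T$. Hence every prime implicant entailed by $T$ contains a new variable.*

Dually, a calculus that introduces no variables, such as modal resolution, cannot in general derive enough prime implicates to cover even the implicates over the input variables.

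Additional depth, on the other hand, is never needed.

**Theorem 6.** *Let $T$ be a satisfiable implicant of $\varphi$ that is not prime, and let $n=|T|+|\varphi|$. Then $\varphi$ has a strictly weaker implicant of depth at most $\max(\delta(T),\delta(\varphi))$ and length $2^{O(n^2)}$.*

The proof starts from a world that satisfies some weaker implicant but not $T$. It selects a finite tree of worlds reachable from there and names each node with a new variable. The difficulty is that selected nodes may have to be separated from one another, which forces further selections. We show that the number of requirements on a node only doubles, up to an additive term, from one level to the next.

### 4.2 Covering

By Theorem 6, it suffices to find a weakest implicant among those of a fixed depth. There are still infinitely many of these, since each weakening may bring in more variables. We use an induction on depth, for which the statement must be generalized.

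Call a set of formulae *basic for depth $d$* if it has the form
$$\{\xi\ :\ \delta(\xi)\le d,\quad\xi\models\chi,\quad h(\xi\vee\alpha_i)\models\beta_i\ \text{ for }1\le i\le n\},\tag{3}$$
where $n\ge0$ and the formulae $\chi,\alpha_i,\beta_i$ have depth at most $d$. A member of a set of formulae is *maximal* if it is equivalent to every member that it entails.

**Lemma 7.** *In a finite union of sets that are basic for depth $d$, every member entails a maximal member.*

The proof reduces to the case of blocks. Weakening a single component of a block is a problem of the same kind at depth $d-1$. What remains is that a weakening may split or merge diamonds. We rule this out by first moving to a point beyond which the least number of diamonds needed no longer changes.

**Theorem 8.** *Every implicant $T$ of $\varphi$ entails a prime implicant of $\varphi$ of depth at most $\max(\delta(T),\delta(\varphi))$. The dual statement holds for implicates.*

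**Corollary 9.** *Definitions **D3a**, **D3b** and **D5** satisfy **Covering**, **Equivalence** and **Distribution**. Under each of them, every formula is equivalent to a finite conjunction of its prime implicates.*

### 4.3 Finiteness

**Covering** lets us determine exactly which formulae violate **Finiteness**.

**Theorem 10.** *The following conditions on $\varphi$ are equivalent and decidable:*

1. *$\varphi$ has finitely many prime implicates up to equivalence.*
2. *Every **D4** prime implicate of $\varphi$ is equivalent to a nested clause.*
3. *Up to equivalence, the prime implicates of $\varphi$ are its **D4** prime implicates.*

*The same holds for implicants and nested terms.*

For instance, $\Diamond(a\vee b)$ is its own **D4** prime implicant but is strictly stronger than its hull. It therefore has infinitely many prime implicants. This is the dual of Bienvenu's counterexample.

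## 5. Prime Implicate Recognition

The recognition problem asks whether a given clause is a prime implicate of a given formula. Theorem 6 already makes it decidable, but testing entailments between exponentially long formulae only yields an exponential space bound. The proof of that theorem provides more, namely a certificate of non-primality that can be checked step by step.

**Theorem 11.** *Recognition of prime implicates and of prime implicants is in* coNEXPTIME.

For the lower bound, we use Lemma 4 to encode 3-colourability of a graph with exponentially many vertices. A separator will have one diamond for each vertex address, and its box will list the permitted pairs of addresses and colours. The formula $N_1$ forces all the diamonds to be present. The formula $G$ forces each of them to be witnessed by a permitted pair. The formula $N_2$ forbids two permitted pairs to conflict.

**Theorem 12.** *Deciding whether a **D5**-term is a prime implicant of a formula is* coNEXPTIME-*hard, even when both have modal depth at most two.*

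**Corollary 13.** *Prime implicate recognition is* coNEXPTIME-*complete for **D3a**, **D3b** and **D5**. So is prime implicant recognition for **D3a** and **D5**. Hardness holds for inputs of modal depth at most two.*

Figure 1 summarizes the situation.

| | **D3a**, **D3b**, **D5** | **D4** |
|---|---|---|
| **Finiteness** | no | yes |
| **Covering** | yes† | yes |
| **Equivalence** | yes† | yes |
| **Distribution** | yes† | yes |
| Prime implicate recognition | coNEXPTIME-complete† | PSPACE-complete |

*Figure 1: Entries marked † are proved here. The others are due to Bienvenu (2009).*

## 6. Conclusion and Future Work

Prime implicates over the clauses of modal resolution account for all clausal consequences of a formula, despite being infinite in number. Since recognition is decidable, a prime implicate entailing a given implicate can be found by enumeration, and so can a finite set of prime implicates equivalent to the formula. In abductive terms, every nested explanation can be effectively weakened to one that admits no further weakening. This may require new variables, and checking that it has been achieved is coNEXPTIME-complete. These costs give a further argument for **D4**, one that applies even when a single explanation is wanted.

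Several questions remain. Theorem 6 bounds the size of one weakening step, but we have proved no elementary bound on the size of the prime implicant in Theorem 8. Our proofs of **Covering** and of the upper bound use an unlimited supply of variables, so they do not settle the case of a fixed finite vocabulary. We have also not determined the exact complexity of recognition at depth one.

## Appendix A. Proofs

**Proof of Lemma 1.** Statement 1 is Theorem 1(3) of Bienvenu (2009). For statement 2, apply it to $S$, $S\wedge\neg l$, $S\wedge\Diamond\neg F$ and $S\wedge\Box\neg F$.

For statement 3, pass to negation normal form, distribute the outer conjunctions over disjunctions, and discard unsatisfiable disjuncts. In each remaining disjunct, merge the boxes into a single $\Box P$ and conjoin $P$ to the argument of each diamond. ∎

**Proof of Lemma 2.** The inclusions into the nested grammars hold by inspection. For the converse we use two results of Bienvenu (2009):

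- Every formula is equivalent to a conjunction of **D5**-clauses and to a disjunction of **D5**-terms (Lemma 6.1).
- The clauses and terms of **D5** are also clauses and terms of **D3a**, **D3b** and **D4** (Lemma 6.2).

By the first, every $\Diamond F$ is equivalent to a **D5**-clause and every $\Box F$ to a **D5**-term. The constants are equivalent to $\Box(a\vee\neg a)$ and $\Diamond(a\wedge\neg a)$. Induction on the nested grammars, together with the second result, gives the first two claims.

Every **D3b**-term is a **D4**-term. Conversely, if $F\equiv\bigwedge_iC_i$ for **D5**-clauses $C_i$, then $\Box F$ and $\Diamond F$ are equivalent to the **D3b**-terms $\bigwedge_i\Box C_i$ and $\Diamond\bigwedge_iC_i$. ∎

**Proof of Lemma 3.** An unsatisfiable formula has hull $\bot$. Otherwise, take a decomposition into blocks, and suppose that the hulls on the right of (1) exist. Each block entails the right-hand side, so $\alpha$ does too.

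Let $U$ be a term entailed by $\alpha$. Apply Lemma 1(2) to each block and each conjunct of $U$:

- A propositional literal of $U$ lies in every $\gamma_i$.
- For a conjunct $\Box F$, every $P_i$ entails $F$.
- For a conjunct $\Diamond V$, each $\mathcal A_i$ contains some $A_i$ entailing $V$. As $V$ is a term, $h(A_1\vee\dots\vee A_n)\models V$.

So the right-hand side entails $U$ and is a hull. Existence, computability and the depth bound follow by induction on $\delta(\alpha)$, using Lemma 1(3). At depth 0 only $\bigcap_i\gamma_i$ remains. ∎

**Proof of Lemma 4.** A satisfiable neutral formula is consistent with any values of $q,r,s$. Indeed, we can add a copy of a satisfying world with the same successors and change these values at the copy. Also, $T$ is equivalent to the block $\Box\psi\wedge\Diamond(q\wedge\alpha)$.

Let $U$ be a separator. Since $\alpha$ is neutral, satisfiable and entails $U$, no conjunct of $U$ is a literal over $q,r,s$. So $U$ is neutral. Let $T'=\Box\psi\wedge\Diamond U$. From $\alpha\models U$ we get $T\models T'$. Since $U$ is inconsistent with $N_1$ and with $N_2$, we have $U\wedge\psi\models q\vee r$, and so $T'\models\varphi$. Finally, $U\wedge G\wedge\neg q\wedge r$ is satisfiable and entails $\psi$. Thus $U\wedge\psi\not\models q$, and $T'\not\models T$ by Lemma 1.

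Conversely, let $T\models T'\models\varphi$ and $T'\not\models T$, where $T'=\gamma\wedge\Box\psi'\wedge\bigwedge_j\Diamond U_j$. Lemma 1(2) gives $\gamma=\emptyset$, $\psi'\equiv\psi$, and $q\wedge\alpha\models U_j$ for all $j$. It also gives some $U=U_j$ with $U\wedge\psi\models q\vee r$.

As $T'\not\models T$, we have $U\wedge\psi\not\models q$. Hence $U\wedge\psi\wedge\neg q\wedge r$ is satisfiable, and so is $U\wedge G$. In particular $q$ is not a conjunct of $U$. No other literal over $q,r,s$ follows from $q\wedge\alpha$, so $U$ is neutral.

The neutral formulae $\alpha\wedge\neg U$, $U\wedge N_1$ and $U\wedge N_2$ are inconsistent with $q$, with $\neg q\wedge\neg r\wedge s$, and with $\neg q\wedge\neg r\wedge\neg s$, respectively. They are therefore unsatisfiable, and $U$ is a separator. ∎

**Proof of Theorem 5.** Let $o=\neg a\wedge\neg q\wedge\neg r\wedge\neg s\wedge\Box\bot$. Define $T$ and $\varphi$ by (2) from
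$$
\begin{aligned}
\alpha&=\Diamond\top\wedge\Box(\neg a\wedge\Box\bot),\\
G&=\Diamond a\wedge\Diamond\neg a\wedge\Box\Diamond\top\wedge\Box\Box o,\\
N_1=N_2&=\Box(\neg a\wedge\Diamond\top).
\end{aligned}
$$
By Lemma 4, it suffices to show that there is a separator, but none over $\{a,q,r,s\}$.

With a new variable $p$, let
$$U=\Diamond\Box p\wedge\Box(a\vee\Box\bot\vee\Diamond\neg p).$$
Then $\alpha\models U$. To satisfy $U\wedge G$, take a world with two successors. The first satisfies $a$ and sees only a world satisfying $o\wedge p$. The second satisfies $\neg a$ and sees only a world satisfying $o\wedge\neg p$. Under $U\wedge N_1$, every successor would satisfy $\Diamond\neg p$, contradicting $\Diamond\Box p$. So $U$ is a separator.

Suppose that $V=\gamma\wedge\Box\chi\wedge\bigwedge_j\Diamond V_j$ is a separator over $\{a,q,r,s\}$. From $\alpha\models V$ we get $\gamma=\emptyset$ and $\neg a\wedge\Box\bot\models V_j$ for all $j$. Thus each $V_j$ is equivalent to a conjunction of $\Box$-formulae and possibly $\neg a$.

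Let $w$ satisfy $V\wedge G$, and let $u$ be a successor of $w$ satisfying $\neg a$. Every successor of $w$ satisfies $\Diamond\top\wedge\Box o$, and $o$ decides every formula over $\{a,q,r,s\}$. So all successors of $w$ agree on the $\Box$-formulae over these variables. It follows that $u$ satisfies every $V_j$, as well as $\chi\wedge\neg a\wedge\Diamond\top$. A new world whose only successor is $u$ then satisfies $V\wedge N_1$, a contradiction. ∎

### Certificates for Theorems 6 and 11

Fix a satisfiable implicant $T$ of $\varphi$. Let $n=|T|+|\varphi|$ and $d=\max(\delta(T),\delta(\varphi))$.

*Types.* For $0\le k\le d$, let $\Sigma_k$ consist of the subformulae of $T$ and $\varphi$ of depth at most $k$. A *type of rank $k$* is a satisfiable conjunction that contains either $F$ or $\neg F$ for each $F\in\Sigma_k$, and nothing else. There are at most $2^n$ types of each rank, and every world satisfies exactly one of them.

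For a type $x$, let $\gamma_x$ be its set of propositional literals. This set decides every input variable. If $x$ has rank $k\ge1$, we also define:

- $B(x)$, the set of types of rank $k-1$ that entail $F$ for every conjunct $\Box F$ of $x$, and entail $\neg F$ for every conjunct $\neg\Diamond F$;
- $\mathcal D(x)$, the family that contains, for each conjunct $\Diamond F$ (resp. $\neg\Box F$), the set of members of $B(x)$ entailing $F$ (resp. $\neg F$).

Then $|\mathcal D(x)|\le n$, and $x$ is equivalent to the block
$$\gamma_x\wedge\Box\bigvee B(x)\wedge\bigwedge_{D\in\mathcal D(x)}\Diamond\bigvee D.\tag{4}$$
A type $x$ of rank 0 is equivalent to the block $\gamma_x$.

*Trees.* A *witness tree* is a finite tree of height at most $d$. Its root $m_0$ has rank $d$, and ranks decrease by one along edges. Each node $m$ carries a type $t(m)$ of its rank. We require that $t(m_0)\models\neg T$. For $m$ of positive rank, we require that the types of its children lie in $B(t(m))$ and include a member of every set in $\mathcal D(t(m))$.

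*Cells.* A *cell* is a type or a node. For a node $m$, let $\gamma_m=\gamma_{t(m)}$, let $B(m)$ be its set of children, and let $\mathcal D(m)=\{\{m'\}:m'\in B(m)\}$. For a set $Z$ of cells, put $B(Z)=\bigcup_{z\in Z}B(z)$.

Two cells *overlap* if they are equal, or if one is a node and the other is its type. Their *meet* is the common cell in the first case and the node in the second.

*Derivations.* Let $Z$ be a nonempty set of cells and $y$ a cell, all of one rank. The statement $Z\mathbin{\#}y$, read "$Z$ is separated from $y$", is derived by the following rules. The last two apply only at positive rank.

- **(L)** Derive it if some literal lies in $\gamma_z$ for all $z\in Z$ and its complement lies in $\gamma_y$.
- **(B)** Derive it if some $D\in\mathcal D(y)$ contains no cell that overlaps a cell of $B(Z)$.
- **(D)** Choose $D_z\in\mathcal D(z)$ for each $z\in Z$. Derive it from the premises $\big(\bigcup_zD_z\big)\mathbin{\#}y'$, where $y'$ ranges over all meets of a cell of $B(Z)$ with an overlapping cell of $B(y)$.

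Let $X_0$ be the set of types of rank $d$ that entail $T$. It is nonempty. A *certificate* is a witness tree together with a derivation of $(X_0\cup\{m_0\})\mathbin{\#}y$ for each type $y$ of rank $d$ that entails $\neg\varphi$.

**Lemma 6.1.** *If there is a certificate, then $\varphi$ has an implicant of depth at most $d$ that is strictly weaker than $T$. If the certificate has size $2^{O(n^2)}$, then so does the implicant.*

*Proof.* We associate a formula $\hat z$ with each cell $z$, and write $\hat Z=\bigvee_{z\in Z}\hat z$. For a type $x$, let $\hat x=x$. For each node $m$ take a new variable $p_m$, and let
$$\hat m=\gamma_m\wedge p_m\wedge\bigwedge_{m'\ne m}\neg p_{m'}\wedge\Box\widehat{B(m)}\wedge\bigwedge_{m'\in B(m)}\Diamond\widehat{m'}.$$
The modal conjuncts are omitted at rank 0.

By induction on rank and (4), $\hat m$ is satisfiable, entails $t(m)$, and has depth at most the rank of $m$. Hence two cells of the same rank that do not overlap have mutually inconsistent formulae. If they overlap, the conjunction of their formulae is equivalent to the formula of their meet.

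From a derivation of $Z\mathbin{\#}y$ at rank $k$, we build a term $V$ of depth at most $k$ such that $\hat Z\models V$ and $V\wedge\hat y\models\bot$. For (L), take the literal. For (B), take $\Box\widehat{B(Z)}$, which contradicts the consequence $\Diamond\hat D$ of $\hat y$. For (D), take
$$V=\Box\widehat{B(Z)}\wedge\Diamond\bigwedge_{y'}V_{y'},$$
where the $V_{y'}$ come from the premises.

In this last case, each $\hat z$ entails $\Box\widehat{B(z)}\wedge\Diamond\widehat{D_z}$, and $\widehat{D_z}$ entails every $V_{y'}$. So $\hat Z\models V$. In a model of $V\wedge\hat y$, every successor satisfies $\widehat{B(Z)}\wedge\widehat{B(y)}$. It therefore satisfies $\widehat{y'}$ for some meet $y'$, and falsifies $V_{y'}$. This contradicts the diamond of $V$.

Let $U$ be the conjunction of the terms obtained from the derivations in the certificate. Then $T\equiv\widehat{X_0}\models U$. Also $U\models\varphi$, since $U$ is inconsistent with every type of rank $d$ entailing $\neg\varphi$. The satisfiable formula $\widehat{m_0}$ entails $U\wedge\neg T$, so $U\not\models T$.

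Each child occurs twice in $\hat m$, so $|\hat m|$ is at most $2^d$ times a polynomial in $n$ and the size of the tree. Each rule application contributes one literal or one disjunction of formulae $\hat z$. This gives the length bound. ∎

**Lemma 6.2.** *If $T$ is not prime, then there is a certificate of size $2^{O(n^2)}$.*

*Proof.* Let $U$ be a term with $T\models U\models\varphi$, and let $w_0$ be a world of some model satisfying $U\wedge\neg T$. We build the tree rank by rank. Each node $m$ is assigned a world $w(m)$, and $t(m)$ is the type of that world of the appropriate rank. We set $w(m_0)=w_0$. Children of $m$ are assigned successors of $w(m)$. Different nodes may be assigned the same world.

A term $V$ *excludes* a type $y$ if $V\wedge y\models\bot$. It excludes a node $y$ if it is false at $w(y)$.

A *task* is a tuple $(X,m,y,V)$. Here $X$ is a nonempty set of types, $m$ is a node and $y$ is a cell, all of one rank. The term $V$ follows from every type in $X$, holds at $w(m)$, and excludes $y$. The initial tasks are $(X_0,m_0,y,U)$, for the types $y$ of rank $d$ entailing $\neg\varphi$. Each task will yield one rule application with conclusion $(X\cup\{m\})\mathbin{\#}y$.

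Consider a task of rank $k$, and write $V=\gamma\wedge\Box\psi\wedge\bigwedge_j\Diamond V_j$. By Lemma 1(2), $\gamma\subseteq\gamma_x$ for all $x\in X$. In particular $\gamma$ uses only input variables, and so $\gamma\subseteq\gamma_m$ as well.

If $k=0$, Lemma 1(2) also shows that $\psi$ is valid and that there are no $V_j$. Then Case 1 below applies. If $k\ge1$, every type in $B(X)$ entails $\psi$, and every successor of $w(m)$ satisfies $\psi$. Since $V$ excludes $y$, at least one of the following cases applies, and we pick one. For a type $y$ this follows from (4) and Lemma 1(1). For a node it follows from the truth definition.

*Case 1: a literal of $\gamma$ has its complement in $\gamma_y$.* Rule (L) applies.

*Case 2a: $y$ is a type, and $\psi\wedge\bigvee D$ is unsatisfiable for some $D\in\mathcal D(y)$.* No member of $D$ lies in $B(X)$ or is the type of a successor of $w(m)$. So (B) applies, whatever children $m$ receives.

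*Case 2b: $y$ is a node, and some successor of $w(y)$ falsifies $\psi$.* Give $y$ a new child $y'$ assigned to that successor. Then $t(y')\notin B(X)$. Moreover $y\ne m$, because $V$ holds at $w(m)$ and fails at $w(y)$. So $y'\notin B(m)$, and (B) applies with $D=\{y'\}$.

*Case 3: for some $j$, either $y$ is a type and $V_j\wedge\psi\wedge\bigvee B(y)$ is unsatisfiable, or $y$ is a node and no successor of $w(y)$ satisfies $V_j$.* By Lemma 1(2), each $x\in X$ has some $D_x\in\mathcal D(x)$ all of whose members entail $V_j$. Let $X'=\bigcup_xD_x$, which is nonempty. Give $m$ a new child $m'$ assigned to a successor of $w(m)$ satisfying $V_j$. We apply (D) with these sets $D_x$ and with $D_m=\{m'\}$.

When all tasks of rank $k\ge1$ have been treated, give each node of rank $k$ at most $n$ further children so that it meets the requirements of a witness tree. The nodes of rank $k-1$ are now fixed. For each task treated by Case 3, and each meet $y'$ required by (D), create the task $(X',m',y',V_j)$.

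We must check that $V_j$ excludes $y'$. There are three possibilities:

- $y$ is a node. Then $y'$ is a child of $y$, so $V_j$ fails at $w(y')$.
- $y$ and $y'$ are types. Then $y'\in B(X)\cap B(y)$, so $y'$ entails $\psi\wedge\bigvee B(y)$ and is inconsistent with $V_j$.
- $y$ is a type and $y'$ is a node. Then $y'$ is a child of $m$ with type in $B(y)$. So $w(y')$ satisfies $\psi\wedge\bigvee B(y)$ and falsifies $V_j$.

The construction therefore yields a certificate. To bound its size, let $s_k$ be the largest number of tasks in which a single node of rank $k$ occurs. Then $s_d\le2^n$, and a node of rank $k$ has at most $s_k+n$ children.

Consider a node of rank $k-1$. It occurs as second component only in tasks arising from the one task that created it. There are at most $2^n+s_k+n$ of these, since the meets involved are types or children of a single node. It occurs as third component at most once for each task in which its parent occurs. Hence
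$$s_{k-1}\le2s_k+2^{n+1}.$$
As $d\le n$, we get $s_k\le2^{2n+2}$ for all $k$. The tree thus has branching $2^{O(n)}$ and height at most $n$. The numbers of nodes and tasks, and the size of the certificate, are $2^{O(n^2)}$. ∎

**Proof of Theorem 6.** Combine Lemmas 6.2 and 6.1. ∎

### Covering and its Consequences

**Proof of Lemma 7.** We use induction on $d$. All members considered have depth at most $d$, and we say that $\xi'$ is *above* $\xi$ if $\xi\models\xi'$.

Since $h$ preserves entailment, a basic set contains every formula of depth at most $d$ that entails one of its members. The intersection of two basic sets is basic. So finite unions of basic sets are closed under finite unions and intersections, and they include the empty set and the set of all formulae of depth at most $d$.

*Step 1: it suffices to treat a single basic set.* Let $\xi\in\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_k$. Among the members of $\mathcal F$ above $\xi$, choose $\xi'$ lying in the fewest $\mathcal F_i$. Every member of $\mathcal F$ above $\xi'$ then lies in exactly the same sets $\mathcal F_i$ as $\xi'$. A maximal member above $\xi'$ of any one of these sets is therefore maximal in $\mathcal F$.

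*Step 2: it suffices to treat the case where $\chi$ is a block.* Let $\mathcal F$ be the set (3), let $\xi_0\in\mathcal F$, and write $\chi$ as a disjunction of blocks $\chi_1,\dots,\chi_k$. Given $\xi_{j-1}\in\mathcal F$, consider
$$\mathcal G_j=\{\eta:\ \eta\models\chi_j\text{ and }\xi_{j-1}\vee\eta\in\mathcal F\}.$$
This set is basic, with parameters $\chi_j$, $\xi_{j-1}\vee\alpha_i$ and $\beta_i$, and it contains $\bot$. Take a maximal member $\eta_j$, and put $\xi_j=\xi_{j-1}\vee\eta_j$.

Suppose that $\xi'\in\mathcal F$ is above $\xi_k$. For each $j$, the formula $\xi'\wedge\chi_j$ is a member of $\mathcal G_j$ above $\eta_j$, so it entails $\eta_j$. Since $\xi'\models\chi$, it follows that $\xi'\models\xi_k$. Thus $\xi_k$ is maximal.

From now on, $\mathcal F$ is the set (3) and $\chi$ is a block. If $\mathcal F$ has no satisfiable member, there is nothing to prove. Otherwise we may assume that the given member $\xi$ is satisfiable.

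*Step 3: there is a number $R$ such that every satisfiable member of $\mathcal F$ entails a block in $\mathcal F$ with at most $R$ diamonds.* Here we count only diamonds that are conjuncts. Write each $\neg\beta_i$ as a disjunction of blocks. Let $R$ be the total number of these blocks plus the number of diamonds of $\chi$.

Let $\eta\in\mathcal F$ be satisfiable. The term $h(\eta\vee\alpha_i)$ is inconsistent with each block of $\neg\beta_i$. By Lemma 1(1), each such inconsistency needs at most one diamond of the term. Deleting the other diamonds gives a term $U_i$ with $\eta\vee\alpha_i\models U_i\models\beta_i$.

Let $S=\chi\wedge\bigwedge_iU_i$. Then $\eta\models S$. Moreover $S\in\mathcal F$, because $S\vee\alpha_i\models U_i$ implies $h(S\vee\alpha_i)\models U_i\models\beta_i$. Finally, $S$ is equivalent to a block with at most $R$ diamonds.

This settles $d=0$. A block of depth 0 entails only finitely many blocks of depth 0, and a maximal one among those in $\mathcal F$ is maximal in $\mathcal F$ by Step 3. Assume now that $d\ge1$.

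*Step 4: fixing the number of diamonds.* The *width* of a satisfiable $\eta\in\mathcal F$ is the least number of diamonds of a block in $\mathcal F$ above $\eta$. Width is at most $R$, and it cannot decrease when $\eta$ is weakened within $\mathcal F$. Replace $\xi$ by a member above it of greatest width $k$. Then every member of $\mathcal F$ above $\xi$ has width exactly $k$. Choose a block
$$S=\gamma\wedge\Box P\wedge\Diamond A_1\wedge\dots\wedge\Diamond A_k$$
in $\mathcal F$ above $\xi$.

*Step 5: weakening the components.* A *relaxation* of $S$ is a block with components $\gamma',P',A'_1,\dots,A'_k$ such that $\gamma'\subseteq\gamma$, $P\models P'$, and $A_j\models A'_j$ for all $j$. We construct a relaxation $S^*\in\mathcal F$ that is equivalent to all of its own relaxations in $\mathcal F$.

First we describe membership of a block $S$ in $\mathcal F$ in terms of its components. By Lemma 1(2), $S\models\chi$ is a positive Boolean combination of a condition on $\gamma$ and conditions $P\models F$ and $A_j\models F$, with $F$ fixed.

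For the hull conditions, decompose $\alpha_i$ into blocks, and let $P_\alpha$ be the disjunction of their box arguments. Let $Y$ be a block of $\neg\beta_i$, with box argument $Q$. By (1) and Lemma 1(1), $h(S\vee\alpha_i)\wedge Y$ is unsatisfiable iff one of the following holds:

- a literal common to $\gamma$ and all blocks of $\alpha_i$ has its complement in $Y$;
- $D\wedge(P\vee P_\alpha)\models\bot$ for some conjunct $\Diamond D$ of $Y$;
- $h(A_j\vee A)\wedge(P\vee P_\alpha)\wedge Q\models\bot$ for some $j$ and some $A$ that is a disjunction of one diamond argument from each block of $\alpha_i$.

Fix all components except one of $P,A_1,\dots,A_k$, and call the remaining one $\eta$. The conditions above then form a positive Boolean combination of constants and conditions
$$\eta\models F\qquad\text{and}\qquad h(\eta\vee F)\models F',$$
where $F$ and $F'$ are fixed formulae of depth at most $d-1$. For example, the third item reads $h(A_j\vee A)\models\neg((P\vee P_\alpha)\wedge Q)$ as a condition on $A_j$. As a condition on $P$, it is the conjunction of a constant with $P\models\neg(h(A_j\vee A)\wedge Q)$.

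When $\eta$ is weakened, the formula remains a block provided we add the condition $\eta\models P$ in the case $\eta=A_j$. So the permitted weakenings of $\eta$ are exactly the members above $\eta$ of a finite union of sets basic for depth $d-1$. By the induction hypothesis, there is a maximal one. The component $\gamma$ can also be maximally weakened, since it has finitely many subsets.

Weaken $\gamma,P,A_1,\dots,A_k$ maximally, in this order, and call the result $S^*$. Suppose that a relaxation $S'\in\mathcal F$ of $S^*$ has a strictly weaker component, and consider the first such component. Use it in place of the value chosen at the corresponding stage. The resulting formula is a block, because $P$ is chosen before the $A_j$. It entails $S'$, so it lies in $\mathcal F$. This contradicts the maximality of the choice made at that stage.

*Step 6: $S^*$ is maximal in $\mathcal F$.* Let $\xi'\in\mathcal F$ be above $S^*$. Its width is $k$, so it entails a block $S'\in\mathcal F$ with $k$ diamonds. Since $S^*\models S'$, Lemma 1(2) gives $\gamma'\subseteq\gamma^*$, $P^*\models P'$, and a map $\pi$ from $\{1,\dots,k\}$ to itself with $A^*_{\pi(j)}\models A'_j$ for all $j$.

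Delete from $S^*$ the diamonds whose indices are outside the range of $\pi$. The resulting block is above $\xi$ and entails $S'$, so it lies in $\mathcal F$. As $\xi$ has width $k$, nothing was deleted. Thus $\pi$ is a permutation, and after reordering, $S'$ is a relaxation of $S^*$. By Step 5, $S'\equiv S^*$, and hence $\xi'\equiv S^*$. ∎

**Proof of Theorem 8.** Let $d=\max(\delta(T),\delta(\varphi))$. If $\varphi$ is unsatisfiable, then $T$ is prime. Otherwise we may assume that $T$ is satisfiable. Indeed, by Lemma 1(3), induction on depth, and distribution of $\Diamond$ over $\vee$, the formula $\varphi$ is equivalent to a disjunction of terms of depth at most $d$. An unsatisfiable $T$ can be replaced by a satisfiable one of these.

The set $\mathcal F=\{\xi:\delta(\xi)\le d,\ h(\xi)\models\varphi\}$ is basic. It contains all implicants of $\varphi$ of depth at most $d$. By Lemma 7, $T$ entails a maximal member $\xi$. Since $h(\xi)\in\mathcal F$, we have $\xi\equiv h(\xi)$.

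So $h(\xi)$ is a satisfiable implicant of depth at most $d$, entailed by $T$, and no implicant of depth at most $d$ is strictly weaker. By Theorem 6 it is prime. The statement for implicates follows by negation. ∎

**Proof of Corollary 9.** **Covering** follows from Theorem 8 and Lemma 2. For the implicants of **D3b**, it follows instead from Lemma 2 and **Covering** for **D4**.

The rest follows as in Lemmas 9.5 and 9.6 of Bienvenu (2009). Write $\varphi$ as a finite conjunction of clauses, and replace each by a prime implicate entailing it. The new conjunction is equivalent to $\varphi$, which also gives **Equivalence**.

If $\lambda$ is a prime implicate of $\bigvee_i\varphi_i$, choose for each $i$ a prime implicate $\lambda_i$ of $\varphi_i$ entailing $\lambda$. Then $\bigvee_i\lambda_i$ is an implicate of $\bigvee_i\varphi_i$ entailing $\lambda$, so it is equivalent to $\lambda$. The arguments for implicants are dual. ∎

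**Proof of Theorem 10.** We prove the version for implicants. Note that every nested term is equivalent to a **D4**-term.

(1 ⇒ 2) Let $T_1,\dots,T_n$ represent the prime implicants of $\varphi$. Consider a **D4** prime implicant. If it is unsatisfiable, it is equivalent to $\bot$. Otherwise it is equivalent to a block $S=\gamma\wedge\Box P\wedge\bigwedge_j\Diamond A_j$. Take distinct variables $p_j$ that occur neither in $S$ nor in any $T_i$. The nested term
$$\gamma\wedge\Box\Big(P\wedge\bigwedge_j(p_j\to A_j)\Big)\wedge\bigwedge_j\Diamond p_j$$
entails $S$, and hence $\varphi$. By Theorem 8 it entails some $T_i$. Substituting $A_j$ for $p_j$ gives $S\models T_i$. Primality with respect to **D4** now yields $S\equiv T_i$.

(2 ⇒ 3) A nested term equivalent to a **D4** prime implicant is prime. Conversely, by **Covering** for **D4**, a prime implicant $T$ entails a **D4** prime implicant. The latter is equivalent to a nested term, and hence to $T$.

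(3 ⇒ 1) This is **Finiteness** for **D4**.

To decide condition 2, compute the **D4** prime implicants $S$ and test whether $h(S)\models S$ for each of them. ∎

### Recognition

**Proof of Theorem 11.** By negation it suffices to treat implicants. We show that non-primality is in NEXPTIME. If $T\not\models\varphi$, accept. If $T$ is unsatisfiable, accept iff $\varphi$ is satisfiable.

Otherwise, compute all types together with their sets $B(x)$ and $\mathcal D(x)$. This takes exponentially many polynomial-space tests. Then guess a certificate of size $2^{O(n^2)}$. The conditions on the tree and each rule application can be checked in time polynomial in the size of the certificate and of the table of types. Correctness follows from Lemmas 6.1 and 6.2. ∎

**Proof of Theorem 12.** The following problem is NEXPTIME-complete (Papadimitriou & Yannakakis, 1986): given a Boolean circuit defining the edge relation of a graph on $\{0,1\}^\ell$, decide whether the graph is 3-colourable. We reduce it to non-primality.

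An *address* is a tuple $i=(i_0,i_1,\dots,i_\ell)$ of bits. Its *side* is $i_0$, and its *vertex* is $(i_1,\dots,i_\ell)$. A *colour* is an element of $\{0,1\}^2$. Two vertex–colour pairs *conflict* if any of the following holds:

- one of the colours is $00$;
- the vertices are equal and the colours differ;
- the vertices are adjacent and the colours are equal.

Call a map $f$ from addresses to colours *good* if no pair that it yields on side 0 conflicts with a pair that it yields on side 1. A good map exists iff the graph is 3-colourable.

We use variables $e,c_1,c_2$, and variables $x_{k,0},x_{k,1},u_k,v_k$ for $0\le k\le\ell$. Put
$$O=\bigwedge_k(\neg x_{k,0}\wedge\neg x_{k,1}),\qquad K_i=\bigwedge_k\neg x_{k,1-i_k}.$$
Thus $O\models K_i$ for every address $i$. For a colour $c$, let $E_{i,c}$ be the conjunction of $e$, $K_i$, all the $x_{k,i_k}$, and the literals over $c_1,c_2$ that describe $c$.

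At a world satisfying $E_{i,c}$, the variables in
$$\Delta=\{x_{1,1},\dots,x_{\ell,1},c_1,c_2\}$$
spell out the vertex of $i$ and the colour $c$. Take two new copies $p^0,p^1$ of each $p\in\Delta$. Using an auxiliary variable for each gate of a circuit for conflict, construct in polynomial time a propositional CNF $\mathit{Bad}$. An assignment to the copies extends to a model of $\mathit{Bad}$ iff the two pairs it describes conflict.

Now define
$$
\begin{aligned}
\alpha={}&\Box\neg e\wedge\Diamond O,\\
G={}&\Box e\wedge\bigwedge_k\Box(x_{k,0}\vee x_{k,1}),\\
N_1={}&\Box(v_0\vee\dots\vee v_\ell)\\
&\wedge\bigwedge_k\Big(\big(\neg u_k\vee\Box(\neg v_k\vee x_{k,0})\big)\wedge\big(u_k\vee\Box(\neg v_k\vee x_{k,1})\big)\Big),\\
N_2={}&\mathit{Bad}\wedge\Diamond(e\wedge x_{0,0})\wedge\Diamond(e\wedge x_{0,1})\\
&\wedge\bigwedge_{b\in\{0,1\}}\ \bigwedge_{p\in\Delta}\Big(\big(\neg p^b\vee\Box(\neg e\vee\neg x_{0,b}\vee p)\big)\wedge\big(p^b\vee\Box(\neg e\vee\neg x_{0,b}\vee\neg p)\big)\Big).
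\end{aligned}
$$
All four formulae are conjunctions of **D5**-clauses of depth at most one. They do not contain $q,r,s$, and $\alpha$ is satisfiable. By adding the selector literals to each clause, we can write $\psi$ in (2) as a polynomial-size conjunction of **D5**-clauses $C$. Then $T$ can be written as the **D5**-term $\bigwedge_C\Box C\wedge\Diamond q$. Both $T$ and $\varphi$ have depth two.

By Lemmas 2 and 4, it remains to show that a good map exists iff a separator does.

*From a good map to a separator.* Let $f$ be good, and put
$$U=\Box\Big(\neg e\vee\bigvee_iE_{i,f(i)}\Big)\wedge\bigwedge_i\Diamond K_i.$$
Then $\alpha\models U$. A world with one successor for each $E_{i,f(i)}$, and no others, satisfies $U\wedge G$.

If $N_1$ holds at a world where $u_0,\dots,u_\ell$ spell out $i$, then every successor satisfies some $x_{k,1-i_k}$. So $\Diamond K_i$ fails, and $U\wedge N_1$ is unsatisfiable.

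Suppose that $U\wedge N_2$ holds at some world. For each $b$, some successor satisfies $e\wedge x_{0,b}$, and hence $E_{i,f(i)}$ for an address $i$ of side $b$. The last line of $N_2$ forces the variables $p^b$ to spell out its vertex and colour. By $\mathit{Bad}$, the two pairs conflict, which contradicts the goodness of $f$. So $U$ is a separator.

*From a separator to a good map.* Let $U=\gamma\wedge\Box\chi\wedge\bigwedge_j\Diamond U_j$ be a separator, of any depth and over any variables. From $\alpha\models U$ and Lemma 1(2), we obtain $\gamma=\emptyset$, $\neg e\models\chi$, and $\neg e\wedge O\models U_j$ for all $j$. By Lemma 1(2) again, each $U_j$ is equivalent to a conjunction of some of the literals of $\neg e\wedge O$.

We claim that for each address $i$, some $U_j$ entails $K_i$. Suppose not. For each $j$, choose $k$ such that $\neg x_{k,1-i_k}$ is not among the literals of $U_j$. Take a world at which exactly $x_{k,1-i_k}$ and $v_k$ are true. This world satisfies $U_j$ and $\neg e$, and hence $\chi$. A root that has these worlds as its successors, and at which $u_0,\dots,u_\ell$ spell out $i$, satisfies $U\wedge N_1$. This contradiction proves the claim.

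Take a world satisfying $U\wedge G$. By the claim, for each address $i$ it has a successor $w_i$ satisfying $K_i\wedge\chi$. Because of $G$, the world $w_i$ satisfies $E_{i,c}$ for a unique colour $c$. Set $f(i)=c$.

Suppose that addresses $i$ of side 0 and $i'$ of side 1 yield conflicting pairs. Take a new root with three successors: $w_i$, $w_{i'}$, and a world at which all variables are false. All three satisfy $\chi$, and the third satisfies every $U_j$. So the root satisfies $U$.

At the root, let the variables $p^0$ and $p^1$ record the values of $p\in\Delta$ at $w_i$ and $w_{i'}$, and extend this assignment to a model of $\mathit{Bad}$. The only successor satisfying $e\wedge x_{0,0}$ is $w_i$, and the only one satisfying $e\wedge x_{0,1}$ is $w_{i'}$. So the root satisfies $U\wedge N_2$, a contradiction. Hence $f$ is good. ∎

**Proof of Corollary 13.** Membership follows from Theorem 11 and Lemma 2. The term in Theorem 12 is a term of both **D5** and **D3a**. The negation normal form of its negation is a **D5**-clause of the same depth, and hence also a clause of **D3a** and **D3b**. By Lemma 2, primality is the same under all the definitions concerned, so hardness transfers to each of them. ∎
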